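# Nonparametric Inference on the Conditional Variance under an Arbitrary Design

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quadratic estimators and finite-sample confidence intervals are constructed for the conditional variance in a nonparametric regression, and for any linear functional of it. The mean lies in a known Hölder ball of order α. The variance lies in a known convex class, bounded away from zero and infinity. The errors are independent with bounded fourth moments. Nothing is assumed about the positions of the n regressor values in $[0,1]^d$.

We prove that, for every design, the risk of the estimator and the length of the interval are minimax up to a constant factor. The factor does not depend on n, the design or the functional. The one exception is integer α ≥ 2 with d ≥ 2, where the factor we obtain is of order log n. For α ≤ 1 the minimax risk is expressed through nearest-neighbour distances.

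## 1. Introduction

An econometrician who studies how the dispersion of earnings changes with age must separate that dispersion from the movement of average earnings. How well this can be done depends on where the regressors lie. Economic regressors are often tied, clustered, nearly collinear or absent from whole regions. A rate of convergence derived from a smooth design density says little about such data.

Singh, Ullah and Carter (1985, Theorem 3.3) estimated the conditional variance by kernels. With d regressors, they obtained the rate $n^{-s/(2s+d)}$ and proposed asymptotic confidence intervals. They assumed that the design density and the first two conditional moments all have s derivatives. Hall and Carroll (1989) showed that the mean may be rougher than the variance.

Wang, Brown, Cai and Levine (2008) and Cai, Levine and Wang (2009) found the minimax rates on a regular grid. Shen, Gao, Witten and Han (2020) found a different rate for one random regressor. For a constant variance and several random regressors, Aronow and Lopatto (2026) identified the minimax exponent when the design density is rough, and Dobriban, Mukherjee, Robins and Wang (2026) obtained the same upper bound. Each of these results concerns a particular kind of design.

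For the conditional mean there is a theory that covers all designs at once: a linear estimator found by convex optimization is nearly minimax (Donoho 1994; Armstrong and Kolesár 2018). In this paper we establish the corresponding result for the conditional variance, with quadratic estimators in place of linear ones.

Optimizing a quadratic form is an old idea; see Rao (1970) and Juditsky and Nemirovski (2016). Our contribution is the matching lower bound for every design. As in Wang et al. (2008), we conceal a change in the variance behind a random mean by matching moments. A Gaussian random mean would cost a logarithm. To avoid this we split the dual optimization problem into small local pieces, using a bounded number of scales at each location. The extension theorems of Fefferman (2005, 2009) and Grothendieck's inequality then turn each piece into a bounded prior.

Section 2 defines the estimator and the interval. Section 3 states the results and Section 4 proves them. Section 5 contains two applications.

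## 2. The estimator and the confidence interval

Let $n\ge3$, and let $x_1,\dots,x_n\in[0,1]^d$ be arbitrary points, not necessarily distinct. If they are random, we condition on them. We observe

$$y_i=M(x_i)+\xi_i,\qquad E\xi_i=0,\quad E\xi_i^2=V(x_i),\quad E\xi_i^4\le\kappa, \tag{2.1}$$

with independent errors whose laws may differ.

For α > 0 put $\ell=\lceil\alpha\rceil-1$. For a function m on $\mathbb R^d$, let $\|m\|_\alpha$ be the largest of the sup norms of $\partial^\mu m$, $|\mu|\le\ell$, and the $(\alpha-\ell)$-Hölder seminorms of $\partial^\mu m$, $|\mu|=\ell$. We assume

$$\|M\|_\alpha\le L,\qquad V\in\mathcal V. \tag{2.2}$$

Here L > 0, $\mathcal V$ is any nonempty convex class of functions with values in $[v_-,v_+]\subset(0,\infty)$, and $\kappa\ge3v_+^2$. The target is $T(V)$, where T is linear and bounded on $\mathcal V$. The leading example is $T(V)=V(w)$.

Write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The set

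$$\mathcal B=\{(m(x_1),\dots,m(x_n)):\|m\|_\alpha\le1\}$$

is compact, convex and symmetric. For a symmetric $n\times n$ matrix A, the numbers $T(V)-\sum_iA_{ii}V(x_i)$, $V\in\mathcal V$, form an interval. Let $\Lambda(A)$ be its length and $t(A)$ its midpoint. Define

$$B(A)=\tfrac12\Lambda(A)+L^2\max_{m\in\mathcal B}|m^\top Am|,\qquad S(A)=\sqrt\kappa\,\|A\|_F+2L\sqrt{v_+}\max_{m\in\mathcal B}|Am|.$$

The function B + S is convex and coercive. Let $\hat A$ minimize it, and let Q be the minimum. Neither depends on the responses. The estimator and the interval are

$$\hat T=y^\top\hat Ay+t(\hat A),\qquad \hat I=\hat T\pm\{B(\hat A)+\delta^{-1/2}S(\hat A)\}. \tag{2.3}$$

## 3. Validity and optimality of $\hat T$ and $\hat I$

Fix $0<\delta\le1/4$. Unless stated otherwise, c and C are positive constants that depend only on $\alpha,d,L,v_-,v_+,\kappa$.

**Theorem 3.1.** Under (2.1) and (2.2),

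$$E(\hat T-T(V))^2\le Q^2,\qquad P\{T(V)\in\hat I\}\ge1-\delta,\qquad \operatorname{length}(\hat I)\le2\delta^{-1/2}Q.$$

The lower bounds concern the smaller model in which the errors are Gaussian. In that model, let $\mathcal R$ be the minimax root-mean-square error over all estimators of T(V). Let $\mathcal L$ be the minimax expected length over all intervals with coverage at least 1 − δ. The next theorem is the main result.

**Theorem 3.2.** Suppose that α is not an integer, or that α = 1, or that d = 1. Then, for every n, every design, every $\mathcal V$ and every T,

$$cQ\le\mathcal R\le Q,\qquad cQ\le\mathcal L\le2\delta^{-1/2}Q. \tag{3.1}$$

If α ≥ 2 is an integer and d ≥ 2, then (3.1) holds with $c/\log n$ in place of c.

**Remark 3.1.** No design density, spacing condition or invertibility of local Gram matrices is needed. In the cases covered by (3.1), knowing that the errors are Gaussian improves the risk by at most a constant factor. We do not know whether the logarithm in the remaining case can be removed. Optimality is conditional on the regressors, and the procedure requires the bounds in (2.1) and (2.2) to be specified. Any A gives a valid interval, but we do not study the cost of computing the best one.

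For α ≤ 1 the order of Q is explicit. Let i′ and i″ be the nearest and second nearest neighbours of i among the other indices. Where three or more points coincide, choose these cyclically among the coincident indices. Break other ties arbitrarily. Put $a_i=|x_i-x_{i'}|$, $b_i=|x_i-x_{i''}|$ and $g_i=g(x_i)$.

**Theorem 3.3.** If α ≤ 1, then Q and $\mathcal R$ lie between cω and Cω, where

$$\omega=\sup\Big\{T(g):g\in\mathcal V-\mathcal V,\ \sum_i\big(|g_i|-a_i^\alpha b_i^\alpha\big)_+^2+\sum_i\big(|g_i+g_{i'}|-a_i^{2\alpha}\big)_+^2\le1\Big\}. \tag{3.2}$$

The last theorem bounds Q under random sampling.

**Theorem 3.4.** Let the $x_i$ be i.i.d., with a density bounded away from zero near an interior point w. Let $T(V)=V(w)$, and suppose $\|V\|_\beta\le L'$ on $\mathcal V$. With $\bar\alpha=\min(\alpha,1)$,

$$Q=O_p(\epsilon_n),\qquad \epsilon_n=\max\Big\{n^{-\beta/(2\beta+d)},\ n^{-2(\alpha+\bar\alpha)/(4\bar\alpha+d+2\bar\alpha d/\beta)}\Big\}. \tag{3.3}$$

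**Remark 3.2.** The first term in (3.3) dominates when $2\alpha/d\ge\beta/(2\beta+d)$. This includes the case α = β = s of Singh, Ullah and Carter. The interval $\hat I$ then has their rate without undersmoothing and without smoothness of the design density.

The interval does not rest on a normal approximation, and we claim none. Their asymptotic variance (3.17) is in any case not correct in general: it changes when a constant is added to the response, while their estimator does not.

For d = 1, (3.3) is the rate of Shen et al. (2020). Its proof uses the corrected pair differences of Aronow and Lopatto (2026) and Dobriban et al. (2026).

## 4. Proofs of the theorems

### 4.1 Proof of Theorem 3.1

Let $m=(M(x_i))\in L\mathcal B$. The bias of $y^\top Ay+t(A)$ is $m^\top Am+\sum A_{ii}V(x_i)+t(A)-T(V)$, whose absolute value is at most B(A). Also

$$\operatorname{var}(\xi^\top A\xi)=\sum_iA_{ii}^2\operatorname{var}(\xi_i^2)+2\sum_{i\ne j}A_{ij}^2V(x_i)V(x_j)\le\kappa\|A\|_F^2,$$

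and $\operatorname{var}(2m^\top A\xi)\le4v_+|Am|^2$. The standard deviation is therefore at most S(A). Chebyshev's inequality completes the proof. □

This also gives the upper bounds in (3.1). From now on assume Q > 0.

### 4.2 Duality and the construction of priors

In the matrix representations below, random elements take finitely many values, and ε takes the values ±1.

**Lemma 4.1.** There is $g\in\mathcal V-\mathcal V$ with $T(g)\ge cQ$ such that $D=\operatorname{diag}(g_i)$ satisfies

$$D=E[\varepsilon mm^\top]+E[\tilde mu^\top+u\tilde m^\top]+F, \tag{4.1}$$

where $m,\tilde m\in\mathcal B$, $|u|\le1$, and F is symmetric with $\|F\|_F\le2$.

*Proof.* Let $\mathcal Z$ be the bounded convex set of pairs $(T(g),\operatorname{diag}(g_i)-K-G-F)$ with

- $g\in\mathcal V-\mathcal V$;
- $K\in\operatorname{conv}\{\pm mm^\top:m\in\mathcal B\}$;
- $G\in\operatorname{conv}\{mu^\top+um^\top:m\in\mathcal B,\ |u|\le1\}$;
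- F symmetric and $\|F\|_F\le1$.

Then

$$\sup_{(\tau,\Xi)\in\mathcal Z}\{\tau-\operatorname{tr}A\Xi\}=\Lambda(A)+\max_{\mathcal B}|m^\top Am|+2\max_{\mathcal B}|Am|+\|A\|_F\ge2cQ$$

for every symmetric A. By the minimax theorem, the closure of $\mathcal Z$ contains a point $(\tau,0)$ with $\tau\ge2cQ$. Choose a point of $\mathcal Z$ with $\tau\ge cQ$ and $\|\Xi\|_F\le1$, and absorb Ξ into F. □

We use the following standard reduction. Suppose two mixtures over the mean, each with a fixed variance function in $\mathcal V$, are within 1/4 in total variation, and that their values of T differ by τ. Then every estimator errs by at least τ/2 with probability at least 3/8 under one mixture. Every valid interval contains both values with probability at least $1-2\delta-1/4\ge1/4$. Hence

$$\min(\mathcal R,\mathcal L)\ge\tau/4. \tag{4.2}$$

**Lemma 4.2.** Let $g\in\mathcal V-\mathcal V$ and suppose

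$$\operatorname{diag}(g_i)=\sum_tE[\varepsilon_tm_tm_t^\top]+F,\qquad\|F\|_F\le C,$$

where the sum is finite and $m_t$ takes values in a symmetric convex set $\mathcal C_t$. Assume that

(a) $\sum_t\mathcal C_t\subset C\mathcal B$, and each coordinate is nonzero on at most C of the sets $\mathcal C_t$;

(b) $|m_t|\le\varrho_t$ and $\sum_t\varrho_t^{2\nu}\le C$, for a positive integer $\nu=\nu(\alpha,d)$.

Then $\min(\mathcal R,\mathcal L)\ge c\,T(g)$.

*Proof.* The map from $\mathbb R^\nu$ to its first ν power sums is locally invertible at a point with distinct positive coordinates. Increase the first power sum alone, rescale, and take square roots. This gives numbers $A_1,\dots,A_\nu,B_1,\dots,B_\nu$ with

$$\sum_rA_r^2-\sum_rB_r^2=1,\qquad\sum_rA_r^{2j}=\sum_rB_r^{2j}\quad(2\le j\le\nu).$$

Fix t. Let $m_r^\pm$ be independent copies of $1\{\varepsilon_t=\pm1\}m_t$, each multiplied by an independent random sign. Let $K_t^\pm$ be their covariance matrices, so that $K_t=K_t^+-K_t^-=E[\varepsilon_tm_tm_t^\top]$. Set

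$$m_t^1=\sum_r(A_rm_r^++B_rm_r^-),\qquad m_t^0=\sum_r(B_rm_r^++A_rm_r^-).$$

Both lie in $C\mathcal C_t$. The symmetric vectors $m_t^1+N(0,K_t^-)$ and $m_t^0+N(0,K_t^+)$ have equal cumulants, and hence equal moments, through order 2ν. Their norms have 2ν-th moments at most $C\varrho_t^{2\nu}$.

For a Gaussian density with covariance at least $v_-I/2$, the 2ν-th derivative in a direction h has $L^1$ norm at most $C|h|^{2\nu}$, in every dimension. Taylor's formula in $L^1$ therefore gives

$$\mathrm{TV}\big(\sqrt\theta\,m_t^1+N(0,\Gamma),\ \sqrt\theta\,m_t^0+N(0,\Gamma+\theta K_t)\big)\le C\theta^\nu\varrho_t^{2\nu} \tag{4.3}$$

whenever $\Gamma-\theta K_t^-\ge v_-I/2$.

Write $g=V_1-V_0$ and $\Gamma_0=\operatorname{diag}(V_0(x_i))$. By (a) and (b), $\|\sum_t(K_t^++K_t^-)\|\le C$. For small θ we may thus apply (4.3) to one t after another, using independent blocks. Finally we add θF to the covariance, which costs at most $C\theta\|F\|_F$. It follows that

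$$\sqrt\theta\sum_tm_t^1+N(0,\Gamma_0)\qquad\text{and}\qquad\sqrt\theta\sum_tm_t^0+N(0,\Gamma_0+\theta\operatorname{diag}(g_i))$$

are within Cθ in total variation. For a small constant θ this is at most 1/4, both means lie in $L\mathcal B$, and $V_0+\theta g\in\mathcal V$. Apply (4.2). □

### 4.3 Tools for α > 1

We need two theorems of Fefferman, for the space $C^{\ell,\omega}$ with modulus $\omega(t)=t^{\alpha-\ell}$. Let $\sigma_1,\dots,\sigma_n\ge0$. The constants k ≥ 2 and C below depend only on α and d.

**(F1)** (Fefferman 2005.) Let $v\in\mathbb R^n$. Suppose that, for each set S of at most k indices, some m with $\|m\|_\alpha\le1$ satisfies $|m(x_i)-v_i|\le\sigma_i$ on S. Then some m with $\|m\|_\alpha\le C$ satisfies $|m(x_i)-v_i|\le C\sigma_i$ for all i.

**(F2)** (Fefferman 2009.) There is a linear map $\mathcal E_\sigma$ from $\mathbb R^n$ to functions with the following property. If some m with $\|m\|_\alpha\le1$ satisfies $|m(x_i)-v_i|\le\sigma_i$ for all i, then $\|\mathcal E_\sigma v\|_\alpha\le C$ and $|\mathcal E_\sigma v(x_i)-v_i|\le C\sigma_i$ for all i.

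Repeated points are handled by keeping, at each location, an index with the smallest $\sigma_i$. By dilation, both statements also hold for the norm $\|m\|_{\alpha,R}=\|R^{-\alpha}m(R\,\cdot)\|_\alpha$. This norm dominates $\|m\|_\alpha$ when R ≤ 1.

Put $\eta=1/(2d)$. Let p be the least integer power of 1 + η with $p\ge d+1$. A *window* W of size $R=R_W\le1$ is a closed ball of radius R/(8p). Write z for its centre, 2W for the doubled ball, and $I_W=\{i:x_i\in W\}$. Let $\mathcal B_W$ be the part of $\mathcal B$ obtained from functions supported in W, and define $\mathcal B_{2W}$ likewise.

A *cutoff at scale R* is a smooth χ with $|\partial^\mu\chi|\le CR^{-|\mu|}$ for $|\mu|\le\ell+1$. The formulas of Taylor and Leibniz give three facts, which we use freely.

- If $\|m\|_\alpha\le1$ and $|\partial^\mu m(z)|\le R^{\alpha-|\mu|}$ for $|\mu|\le\ell$, then $\|\chi m\|_{\alpha,R}\le C$ for each cutoff supported in 2W.
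- If $\|m\|_\alpha\le1$ and m is supported in W, then $\|\chi m\|_{\alpha,R}\le C$ for each cutoff.
- If functions of norm $\|\cdot\|_\alpha\le1$ have supports of bounded overlap, their sum has norm at most C.

Let $\mathcal C$ be symmetric and convex. A matrix U is *$\mathcal C$-bounded* if $Uh\in C\mathcal C$ whenever $|h|\le1$. This property passes to any $\hat U$ with $\hat U\hat U^\top\le CUU^\top$. A matrix is *of type* $(\mathcal C,s)$ if it equals $UJU^\top$, where U is $\mathcal C$-bounded, $\|U\|^2\le Cs$, and J is symmetric with $\|J\|\le C$.

Let ζ be a uniformly distributed sign vector. For vectors $m_\zeta\in C\mathcal C$ and arbitrary vectors $v_\zeta$,

$$E[m_\zeta\zeta^\top]\text{ is }\mathcal C\text{-bounded},\qquad\|E[v_\zeta\zeta^\top]\|_F^2\le E|v_\zeta|^2. \tag{4.4}$$

The first claim follows from $E|\zeta^\top h|\le|h|$. The second is Bessel's inequality.

**Lemma 4.3.** Let $U_1$ be $\mathcal C$-bounded. Suppose a symmetric matrix H has three representations

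$$H=U_1J_1U_1^\top+N_1=U_1J_2+N_2=J_3+N_3,$$

with $J_1,J_3$ symmetric, $\|J_1\|\le C$, $\|J_2\|\le C\sqrt s$ and $\|J_3\|\le Cs$. Let P be the spectral projection of $U_1U_1^\top$ for eigenvalues above s, and let $\bar P=I-P$, so that $\|\bar PU_1\|\le\sqrt s$. Then

$$H=K+\bar PN_1\bar P+\bar PN_2P+PN_2^\top\bar P+PN_3P,$$

where K is of type $(\mathcal C,s)$.

*Proof.* Take $U=[\bar PU_1,\ \sqrt s\,P]$. Then $UU^\top\le U_1U_1^\top$ and $UU^\top\le sI$. Use the first representation for $\bar PH\bar P$, the second for $\bar PHP$ and its transpose, and the third for PHP. This gives

$$K=U\begin{pmatrix}J_1&J_2/\sqrt s\\ J_2^\top/\sqrt s&J_3/s\end{pmatrix}U^\top.\qquad\square$$

**Lemma 4.4.** Let Δ be of type $(\mathcal C,s)$, and let $\Delta=Z+F$ with Z symmetric of rank at most r. Then Δ is within $\|F\|_F$, in Frobenius norm, of a symmetric matrix $\hat U\hat J\hat U^\top$, where $\hat U$ is $\mathcal C$-bounded, $\|\hat J\|\le C$ and $\|\hat U\|_F^2\le Crs$.

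*Proof.* Write $\Delta=UJU^\top$, scaled so that $\|U\|^2\le s$. For j ≥ 0 let $P_j$ be the spectral projection of $UU^\top$ on $(2^{-j-1}s,2^{-j}s]$, and let $P_\infty$ project on its kernel. Put $\Sigma=\sum_{j<\infty}2^{-j}sP_j$. Then $UU^\top\le\Sigma\le2UU^\top$, so $\Delta=\Sigma^{1/2}\hat J\Sigma^{1/2}$ with $\hat J$ symmetric and $\|\hat J\|\le C$.

Let Π project orthogonally on $\bigoplus_{j\le\infty}P_j(\operatorname{range}Z)$. It commutes with Σ, and $\Pi Z\Pi=Z$. Put $\hat U=\Pi\Sigma^{1/2}$. Then $\hat U\hat U^\top\le2UU^\top$ and $\|\hat U\|_F^2\le2rs$. Finally,

$$\|\Delta-\Pi\Delta\Pi\|_F=\|F-\Pi F\Pi\|_F\le\|F\|_F.\qquad\square$$

**Lemma 4.5.** Suppose α is not an integer, or d = 1. Let U be $\mathcal B_W$-bounded, and let J be symmetric with $\|J\|\le C$. Then $UJU^\top=E[\varepsilon mm^\top]$, with $m\in C\mathcal B_{2W}$ and $|m|\le C\|U\|_F$.

*Proof.* Let X be the Banach space with norm $\|\cdot\|_{\alpha,R}$. For noninteger α it is isomorphic to $\ell_\infty$ through wavelet coefficients (Meyer 1992). For integer α and d = 1 it is isomorphic to $L_\infty$, through a dilation followed by $(1+\partial)^\alpha$. Thus $Y=X\oplus\ell_\infty^n$ is isomorphic to the space of continuous functions on a compact space, with constants free of R and n.

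Grothendieck's inequality (see Pisier 2012) then gives, for every bounded bilinear form $\mathfrak b$ on Y and all linear maps $O_1,O_2$ from a Euclidean space with orthonormal basis $(\mathbf e_j)$ into Y,

$$\Big|\sum_j\mathfrak b(O_1\mathbf e_j,O_2\mathbf e_j)\Big|\le C\|\mathfrak b\|\,\|O_1\|\,\|O_2\|. \tag{4.5}$$

Let $\sigma_i$ be the norm of row i of U, and use (F2) in X. Let χ be a cutoff equal to one on W and supported in 2W. With 0/0 = 0, define

$$Oh=\big(\mathcal E_0Uh,\ ((Uh)_i/\sigma_i)_i\big)\in Y.$$

For $(m,v)\in Y$, let $\mathcal S(m,v)$ be the vector of design values of

$$\chi\cdot\big\{m-\mathcal E_\sigma\big((m(x_i)-\sigma_iv_i)_i\big)\big\}.$$

Then $\|O\|\le C$ and $\mathcal SO=U$. By (F2), $\mathcal S$ maps the unit ball of Y into the compact set

$$\mathcal C=\{m\in C\mathcal B_{2W}:|m_i|\le C\sigma_i\text{ for all }i\}.$$

For symmetric A, apply (4.5) to the form $(\mathcal S\,\cdot)^\top A(\mathcal S\,\cdot)$ and the maps O and OJ. After polarization,

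$$|\operatorname{tr}(AUJU^\top)|\le C\max_{m\in\mathcal C}|m^\top Am|.$$

By separation, $UJU^\top\in C\operatorname{conv}\{\pm mm^\top:m\in\mathcal C\}$. □

### 4.4 Proof of Theorem 3.2 for α > 1

Take g and D from Lemma 4.1. The aim is to bring D into the form required by Lemma 4.2.

**Step 1. A global factorization.** By (4.1), column i of D is a vector in $2\mathcal B$ plus a vector whose j-th entry is at most $E|u_j|+|F_{ji}|$ in absolute value. On a set S of at most k indices, Dζ agrees with a signed sum of the columns indexed by S. Apply (F1), taking $\sigma_j$ proportional to $E|u_j|$ plus the norm of row j of F. This gives

$$D\zeta=m_\zeta+v_\zeta,\qquad m_\zeta\in C\mathcal B,\quad|v_\zeta|\le C.$$

Hence $D=E[m_\zeta\zeta^\top]+N_2$, where $\|N_2\|_F\le C$ by (4.4).

Form $U_1$ by joining $E[m_\zeta\zeta^\top]$ to two further matrices. Their columns are the values of m and of $\tilde m$ in (4.1), multiplied by the square roots of the corresponding probabilities. Then $U_1$ is $\mathcal B$-bounded, and (4.1) reads

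$$D=U_1J_1U_1^\top+(U_1G+G^\top U_1^\top+F),\qquad\|J_1\|\le1,\quad\|G\|_F\le1.$$

Apply Lemma 4.3 with s = 1 and $J_3=D$. Since $\|\bar PU_1G\|_F\le1$, we obtain, with a new F,

$$D=UJU^\top+F,\qquad\|U\|\le1,\quad\|J\|\le C,\quad\|F\|_F\le C, \tag{4.6}$$

where U is $\mathcal B$-bounded.

Let $\mathcal H$ be the domain of U. Define $\psi:\mathbb R^d\to\mathcal H$ by $\langle\psi(\cdot),h\rangle=\mathcal E_0Uh$. The rows of U are the vectors $\psi(x_i)$. Moving a constant into J, we may assume $\|\langle\psi,h\rangle\|_\alpha\le|h|$. Let $f_i$ be the norm of row i of F, so that $\sum f_i^2\le C$.

**Step 2. The logarithmic bound.** Write $UJU^\top=U_+U_+^\top-U_-U_-^\top$, using the positive and negative parts of J. Both $U_\pm$ are $\mathcal B$-bounded. Let γ be standard Gaussian in $\mathcal H$.

On a set of at most k indices, $U_\pm\gamma$ depends only on a projection of γ of rank at most k. A union bound over these sets, followed by (F1) with σ = 0, shows that each of $U_\pm\gamma$ lies in $C\sqrt{\log n}\,\mathcal B$ with probability at least 19/20.

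Let $\theta=c/\log n$, and let $\Gamma_0$ be as in Lemma 4.2. The Gaussian vectors

$$\sqrt\theta\,U_+\gamma+N(0,\Gamma_0)\qquad\text{and}\qquad\sqrt\theta\,U_-\gamma+N(0,\Gamma_0+\theta D)$$

have covariances differing by θF. After we condition their means to lie in $L\mathcal B$, their distance in total variation is at most $1/10+C\theta\le1/4$. Now (4.2) proves the last sentence of the theorem.

For the remaining steps, α is not an integer or d = 1.

**Step 3. A bounded number of scales.** Let q be the number of multi-indices with $|\mu|\le\ell$. Define

$$\mathcal J_{x,R}h=\big(R^{|\mu|-\alpha}\,\partial^\mu\langle\psi(x),h\rangle\big)_{|\mu|\le\ell}.$$

Let $\lambda_1(x,R)\ge\lambda_2(x,R)\ge\cdots$ be its singular values, continued by zeros. For $R'\le R$,

$$(R/R')^{\alpha-\ell}|\mathcal J_{x,R}h|\le|\mathcal J_{x,R'}h|\le(R/R')^{\alpha}|\mathcal J_{x,R}h|. \tag{4.7}$$

By Taylor's formula,

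$$|\mathcal J_{\tilde x,R}h|\le C_1(|\mathcal J_{x,R}h|+|h|)\qquad\text{if }|x-\tilde x|\le\sqrt d\,R. \tag{4.8}$$

The min-max principle transfers these inequalities to each $\lambda_j$. For $j\le q$ put

$$\rho_j(x)=\inf\{R>0:\lambda_j(x,R)\le q\},\qquad r_j(x)=\inf_{\tilde x}\{\rho_j(\tilde x)+|x-\tilde x|\}.$$

The functions $1\ge r_1\ge\dots\ge r_q\ge0$ are 1-Lipschitz, and

$$\lambda_j(x,R)\le C_2\ \text{ if }R\ge r_j(x),\qquad\lambda_j(x,r_j(x))\ge1\ \text{ if }r_j(x)>0. \tag{4.9}$$

For the first claim, choose $\tilde x$ with $\rho_j(\tilde x)+|x-\tilde x|<2R$, apply (4.8) at scale 2R, and then apply (4.7). The second follows from $r_j\le\rho_j$.

At each x, arrange the numbers 1, 0 and

$$r_j(x),\ r_j(x)^{1+\eta},\ r_j(x)^{(1+\eta)^2},\ \dots,\ r_j(x)^p\qquad(j\le q) \tag{4.10}$$

in decreasing order as $1=t_0(x)\ge\dots\ge t_{l_*}(x)=0$. The number $l_*$ depends only on α and d.

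Let r(x) be the distance from x to its (k+1)-th nearest design point, counted with multiplicity and truncated to $[n^{-2},1]$. If $n\le k$, put r = 1. Each function $R_l=\max(t_l,r)$ is p-Lipschitz, and $R_0=1$.

For each l, the usual Whitney construction gives a locally finite family $\mathcal W_l$ of windows, with $R_W=R_l(z)$, whose doubles have bounded overlap. It also gives cutoffs $\varphi_W$, supported in W, with $\sum_{W\in\mathcal W_l}\varphi_W^2=1$. Discard the windows that contain no design point, and put $\Phi_W=\operatorname{diag}(\varphi_W(x_i))$. By volume,

$$\sum_l\sum_{W\in\mathcal W_l}R_W^d\le C. \tag{4.11}$$

Call W *quiet* if, for every $j\le q$, either $r_j(z)\le R_W$ or $R_W\le c_0r_j(z)^p$. The constant $c_0\le1/2$ is fixed in Step 4.

Suppose $W'\in\mathcal W_{l+1}$, with centre z′, meets $W\in\mathcal W_l$. The Lipschitz property shows that $R_l(z')$ is comparable to $R_W$. Hence $R_{W'}\le CR_W$, and W′ meets at most C members of $\mathcal W_l$. We claim that

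$$\text{each }W\in\mathcal W_l\text{ meets at most }CR_W^{-1/2}\text{ members of }\mathcal W_{l+1}\text{ that are not quiet.} \tag{4.12}$$

To see this, suppose $R_{W'}<c_0R_l(z')^{1+\eta}$. Then $R_l(z')=t_l(z')$, and no number in (4.10) at z′ lies strictly between $R_{W'}$ and $t_l(z')$. If $r_j(z')>R_{W'}$, then $r_j(z')\ge t_l(z')$. Its next power in (4.10) is at least $t_l(z')^{1+\eta}>R_{W'}$, and so is also at least $t_l(z')$. By induction, $r_j(z')^p\ge t_l(z')\ge R_{W'}/c_0$. Thus W′ is quiet.

The windows counted in (4.12) therefore have size at least $cR_W^{1+\eta}$, and they lie within distance $CR_W$ of W. By volume there are at most $CR_W^{-\eta d}=CR_W^{-1/2}$ of them.

**Step 4. Removing large derivatives.** For each window, with $R=R_W$, we construct a linear map $\Psi_W$ on $\mathcal H$ such that

$$\operatorname{rank}\Psi_W\le q,\qquad\|\Psi_W\|\le2,\qquad\|\mathcal J_{z,R}(I-\Psi_W)\|\le C. \tag{4.13}$$

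With $\theta_W^2=\sum_{i\in I_W}|\Psi_W^\top\psi(x_i)|^2$, the maps will also satisfy

$$\sum_l\ \sum_{W\in\mathcal W_l\text{ quiet}}R_W\theta_W^2\le C. \tag{4.14}$$

If W is not quiet, take the orthogonal projection on the row space of $\mathcal J_{z,R}$.

If W is quiet, let j be the number of values $r_1(z),\dots,r_q(z)$ that exceed R. If j = 0, take $\Psi_W=0$ and use (4.9). Otherwise (4.9) gives a subspace $\mathcal N$ of codimension j on which $|\mathcal J_{z,R}h|\le C_2|h|$.

Choose a dyadic cube containing z, with side $t\in[c_0r_j(z),2c_0r_j(z))$ and lower corner $\tilde z$. Then $R\le t$. By (4.7) and (4.8),

$$|\mathcal J_{\tilde z,t}h|\le C_3|h|\quad(h\in\mathcal N),\qquad C_3=C_1(C_2+1).$$

By (4.7)–(4.9),

$$\lambda_j(\tilde z,t)\ge C_1^{-1}(2c_0)^{-(\alpha-\ell)}-1.$$

Fix $c_0$ so small that the right side is at least $2C_3$.

Let $\mathcal H^*$ be spanned by the first j right singular vectors of $\mathcal J_{\tilde z,t}$. The last two displays show that the orthogonal projection of any $h\in\mathcal N$ on $\mathcal H^*$ has norm at most |h|/2. Hence $\mathcal H=\mathcal H^*\oplus\mathcal N$. The projection $\Psi_W$ on $\mathcal H^*$ along $\mathcal N$ satisfies (4.13).

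Let Π project orthogonally on the row space of $\mathcal J_{\tilde z,t}$. It depends only on the dyadic cube, and $\Psi_W=\Pi\Psi_W$. By bounded overlap, the sum of $\theta_W^2$ over all quiet windows assigned to this cube is at most $C\|U\Pi\|_F^2\le Cq$. Each such window has $R_W\le Ct^p$, and at most $Ct^{-d}$ cubes of side t occur. Since $p\ge d+1$, summing over dyadic $t\le1$ proves (4.14).

**Step 5. Decomposition in one window.** Put

$$e_W^2=\sum_{i\in I_W}f_i^2+1\{W\text{ is quiet}\}\,R_W\theta_W^2.$$

The sum of $e_W^2$ over all windows of all levels is at most C. We show that, as symmetric matrices on $I_W$,

$$\Phi_WD\Phi_W=K_W+Z_W+F_W, \tag{4.15}$$

where

- $K_W$ is of type $(\mathcal B_W,R_W)$;
- $\|F_W\|_F\le Ce_W$;
- $\operatorname{rank}Z_W\le C$ and $\|Z_W\|_F\le C$;
- $Z_W=0$ if W is quiet.

Drop the subscript W from Φ, Ψ, R and θ. Put $U^f=\Phi U(I-\Psi)$ and $U^c=\Phi U\Psi$. By (4.13), $U^f$ is $\mathcal B_W$-bounded. Also $\operatorname{rank}U^c\le q$ and $\|U^c\|_F\le\theta$. From (4.6),

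$$\Phi D\Phi=U^fJU^{f\top}+Z_1+\Phi F\Phi,\qquad Z_1=U^cJU^{f\top}+U^fJU^{c\top}+U^cJU^{c\top}. \tag{4.16}$$

This is the first representation needed in Lemma 4.3.

For the other two, let $S\subset I_W$ have at most k elements. If R < 1, then k + 1 design points lie within distance R of z. Choose one whose index j is outside S, and put

$$h=J\sum_{i\in S}\zeta_i\{\psi(x_i)-\psi(x_j)\}.$$

If R = 1, omit the terms involving j. Since ψ is bounded and Lipschitz, $|h|\le CR$. Column j of D vanishes on S, so (4.6) gives

$$|(D\zeta)_i-(Uh)_i|\le2kf_i\qquad(i\in S). \tag{4.17}$$

In particular $|g_i|\le C(R+f_i)$ on $I_W$. Truncating the diagonal gives the third representation,

$$\Phi D\Phi=J_3+N_3,\qquad\|J_3\|\le CR,\quad\|N_3\|_F\le Ce_W. \tag{4.18}$$

Next we show that

$$\Phi D\zeta=R\,m_\zeta+v_\zeta+\pi_\zeta,\qquad m_\zeta\in C\mathcal B_W,\quad|v_\zeta|\le Ce_W, \tag{4.19}$$

where $\pi_\zeta$ lies in a fixed space of dimension at most q, and $\pi_\zeta=0$ if W is quiet.

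If W is not quiet, apply (F1) to (4.17). This gives a function of norm at most CR that matches Dζ within $Cf_i$ on $I_W$. Separate its Taylor polynomial at z, and multiply by $\varphi_W$. The polynomial supplies $\pi_\zeta$.

If W is quiet, write $Uh=U(I-\Psi)h+U\Psi h$ in (4.17). On W the first term agrees with a function of $\|\cdot\|_{\alpha,R}$-norm at most CR. The i-th entry of the second is at most $CR|\Psi^\top\psi(x_i)|$. Apply (F1) in the norm $\|\cdot\|_{\alpha,R}$, with tolerances $C(f_i+R|\Psi^\top\psi(x_i)|)$, and multiply by $\varphi_W$. This proves (4.19).

Multiplying (4.19) by $\zeta^\top\Phi$ and averaging gives the second representation,

$$\Phi D\Phi=E[m_\zeta\zeta^\top]\,R\Phi+E[v_\zeta\zeta^\top]\Phi+E[\pi_\zeta\zeta^\top]\Phi.$$

Apply Lemma 4.3 with s = R and $U_1=[U^f,\ E[m_\zeta\zeta^\top]]$. Collect in $Z_W$ the terms arising from $Z_1$ and $\pi_\zeta$. This yields (4.15), with $\operatorname{rank}Z_W\le C$ and $\|F_W\|_F\le Ce_W$.

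Because the rank is bounded, comparing (4.15) with (4.18) gives

$$\|Z_W\|_F\le C(R+e_W)\le C.$$

If W is quiet, then $Z_W=\bar PZ_1\bar P$. Since $\|\bar PU^f\|\le\sqrt R$, we also have

$$\|Z_W\|_F\le C(\theta\sqrt R+\theta^2).$$

Use the first bound when $\theta>\sqrt R$ and the second otherwise. In both cases $\|Z_W\|_F\le Ce_W$. For a quiet window we can therefore move $Z_W$ into $F_W$.

**Step 6. Assembly.** There are at most C windows in $\mathcal W_0$. Summing (4.15) over them gives

$$\Big\|D-\sum_{W\in\mathcal W_0}K_W\Big\|_F\le C.$$

For $l<l_*$, $W\in\mathcal W_l$ and $W'\in\mathcal W_{l+1}$, define

$$\Delta_W=K_W-\sum_{W'\in\mathcal W_{l+1}}\Phi_WK_{W'}\Phi_W,\qquad\tilde\Delta_{W'}=\sum_{W\in\mathcal W_l}\Phi_WK_{W'}\Phi_W-K_{W'}.$$

Only windows that meet contribute. By telescoping, $\sum_{\mathcal W_0}K_W$ is the sum of all $\Delta_W$, all $\tilde\Delta_{W'}$, and the $K_W$ with $W\in\mathcal W_{l_*}$. Call these matrices *pieces*. Each belongs to the window in its subscript.

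A piece belonging to W is of type $(\mathcal B_W,R_W)$. To check this, place the outer factors of its terms side by side and make the middle factor block diagonal. The joined factor is $\mathcal B_W$-bounded, by the three facts on windows and the relation $R_{W'}\le CR_W$. Its squared operator norm is at most $CR_W$, by bounded overlap.

Each piece is also a matrix of rank at most $CR_W^{-1/2}$ plus a small remainder:

- In $\Delta_W$, substitute (4.15). The terms containing D cancel, because D is diagonal and $\sum\varphi_{W'}^2=1$. The Z terms have total rank at most $CR_W^{-1/2}$, by (4.12). The F terms have squared Frobenius norm at most $C(e_W^2+\sum_{W'\text{ meets }W}e_{W'}^2)$.
- In $\tilde\Delta_{W'}$ the same cancellation leaves bounded rank and a remainder of norm at most $Ce_{W'}$.
- For $W\in\mathcal W_{l_*}$ we have $R_W=r(z)$. Either $I_W$ has at most k elements, or $R_W=n^{-2}$. In both cases $K_W$ itself has rank at most $CR_W^{-1/2}$.

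Apply Lemma 4.4, on the coordinates $I_W$, and then Lemma 4.5 to each piece. The piece becomes $E[\varepsilon mm^\top]$, with

$$m\in C\mathcal B_{2W},\qquad|m|\le CR_W^{1/4},$$

plus an error supported on $I_W\times I_W$. The number of levels is bounded, so the doubled windows of all the pieces have bounded overlap. The sum of the errors therefore has squared Frobenius norm at most $C\sum e_W^2\le C$.

Condition (a) of Lemma 4.2 follows from the same bounded overlap. Condition (b) holds with ν = 2d, by (4.11). Hence $\min(\mathcal R,\mathcal L)\ge cT(g)\ge cQ$. □

### 4.5 Proof of Theorem 3.3, and of Theorem 3.2 for α ≤ 1

Since $\mathcal R\le Q$, it suffices to show that $Q\le C\omega$ and $\min(\mathcal R,\mathcal L)\ge c\omega$.

An index j occurs as i′ or i″ for at most C indices i. At most two of these have $x_i=x_j$. At most two others lie in any cone at $x_j$ of angular diameter less than 60°, because the farthest of three would have two strictly closer neighbours. This is the argument of Stone (1977).

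Take g from Lemma 4.1, and put $f_i^2=Eu_i^2+\sum_jF_{ij}^2$. With $\mathbf e_i$ the coordinate vectors,

$$g_i=(\mathbf e_i-\mathbf e_{i'})^\top D(\mathbf e_i-\mathbf e_{i''}),\qquad g_i+g_{i'}=(\mathbf e_i-\mathbf e_{i'})^\top D(\mathbf e_i-\mathbf e_{i'}).$$

By (4.1), their absolute values exceed $a_i^\alpha b_i^\alpha$ and $a_i^{2\alpha}$, respectively, by at most $C(f_i+f_{i'}+f_{i''})$. Thus g/C is feasible in (3.2), and $Q\le C\omega$.

Now let g be any feasible function. Call {i, i′} a *pair* if $a_i<b_i/3$. Its members are each other's unique nearest neighbours, so distinct pairs are disjoint. The pairs and the remaining single indices partition the sample into groups. Represent each group by one index i, chosen in a pair so that $a_i<b_i/3$. The group is then at distance at least $b_i/3$ from all other design points.

Let $\mathcal C_i$ consist of the vectors supported on this group whose entries are bounded by $Cb_i^\alpha$. For a pair, require also that the two entries differ by at most $Ca_i^\alpha$. A sum of such vectors over the groups is bounded and α-Hölder on the design, with constant C. By McShane's extension, $\sum\mathcal C_i\subset C\mathcal B$.

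For a single index, truncate $g_i$ at $\pm b_i^{2\alpha}$. The resulting block is $\pm mm^\top$ with $m\in\mathcal C_i$. For a pair, write

$$\operatorname{diag}(g_i,g_{i'})=(g_i+g_{i'})\operatorname{diag}(0,1)+g_i\operatorname{diag}(1,-1),$$

and truncate the two coefficients at $\pm a_i^{2\alpha}$ and $\pm a_i^\alpha b_i^\alpha$. The vectors

$$(0,a_i^\alpha)^\top\qquad\text{and}\qquad m_\pm=\tfrac12\{b_i^\alpha(1,1)^\top\pm a_i^\alpha(1,-1)^\top\}$$

lie in $\mathcal C_i$, and $m_+m_+^\top-m_-m_-^\top=a_i^\alpha b_i^\alpha\operatorname{diag}(1,-1)$. Each truncated block therefore has the form $E[\varepsilon mm^\top]$ with $m\in\mathcal C_i$. By feasibility, the truncation errors have total Frobenius norm at most C.

No point belongs to three of the open balls with centres $x_i$ and radii $b_i/2$, as one sees by considering the largest of the three. Hence $\sum b_i^d\le C$. Lemma 4.2 applies with any integer $\nu\ge d/(2\alpha)$, and gives $\min(\mathcal R,\mathcal L)\ge cT(g)$. □

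### 4.6 Proof of Theorem 3.4

Constants may now also depend on β, L′ and the density bound. Put

$$\epsilon=\epsilon_n,\qquad h=\epsilon^{1/\beta},\qquad t=n^{-1/d},\qquad\rho=\min\{1,(\epsilon t^{-2\alpha})^{1/(2\bar\alpha)}\}.$$

Then $t^{2\alpha}\rho^{2\bar\alpha}\le\epsilon$, $nh^d\rho^d\ge\epsilon^{-2}$ and $h/t\to\infty$.

In the unit cube fix small disjoint boxes around a set of interpolation nodes for polynomials of degree ℓ. Take them so small that any choice of one node per box has uniformly bounded Lagrange polynomials. Fix one more box, disjoint from these.

Copy this arrangement into each cell of a grid of side t. Call a cell *good* if it has a design point $z_j$ in each node box, and two design points $x,\tilde x$ within distance ρt in the extra box. In a good cell let $\mathfrak l_j$ be the Lagrange polynomials. Let v be the coefficient vector, normalized to length one, of the contrast

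$$m(x)-m(\tilde x)-\sum_j\{\mathfrak l_j(x)-\mathfrak l_j(\tilde x)\}m(z_j).$$

The contrast annihilates polynomials of degree ℓ, and $|\mathfrak l_j(x)-\mathfrak l_j(\tilde x)|\le C\rho$. Taylor's formula gives $(v^\top m)^2\le Ct^{2\alpha}\rho^{2\bar\alpha}\le C\epsilon$ for $m\in\mathcal B$.

With probability tending to one, the sample contains a Poisson sample of mean size n/2. In that sample, cells near w are good independently, each with probability at least $c\rho^d$. Indeed, the extra box contains order $\rho^{-d}$ disjoint cubes of diameter at most ρt, and each holds two points with probability at least $c\rho^{2d}$.

Next fix small disjoint balls around interpolation nodes for degree $\lceil\beta\rceil-1$. Scale them by h and translate them by w. With probability tending to one, each contains $N=\lceil c\epsilon^{-2}\rceil$ good cells.

Let $A_j$ be the average of $vv^\top$ over N such cells in ball j. Its diagonal is a probability distribution on that ball. If the balls are small enough, there are bounded weights $\omega_j$ such that $A=\sum\omega_jA_j$ satisfies $\sum_iA_{ii}\pi(x_i)=\pi(w)$ for all polynomials π of that degree. This holds because the linear system is a small perturbation of an invertible interpolation system.

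It follows that $\Lambda(A)\le Ch^\beta=C\epsilon$. The vectors v are orthonormal, so $\|A\|_F$, $|Am|$ and $|m^\top Am|$ are all at most Cε for $m\in\mathcal B$. Thus $Q\le C\epsilon$ with probability tending to one. □

## 5. Applications

### 5.1 The attainable precision at a point

Let $2\alpha\le\beta\le1$ and $T(V)=V(w)$, with $w\in[0,1]^d$. Let $\mathcal V$ contain all functions with values in $[v_-,v_+]$ and $\|V\|_\beta\le L'$, where $v_-<\min(v_+,L')$. Give observation i the score

$$s_i=|x_i-w|^\beta+a_i^{2\alpha},$$

and order the scores as $s_{(1)}\le\dots\le s_{(n)}$. For every design, with constants that may also depend on β and L′,

$$\mathcal R\asymp t_*,\qquad t_*=\min_j\max\{j^{-1/2},s_{(j)}\}. \tag{5.1}$$

For the upper bound, any g feasible in (3.2) satisfies $|g_i+g_{i'}|-a_i^{2\alpha}\ge2g(w)-Cs_i$. Using the j smallest scores gives $2g(w)\le Cs_{(j)}+j^{-1/2}$.

For the lower bound, take $g(x)=c\,(t_*/3-|x-w|^\beta)_+$ with c small. Only indices with $s_i<t_*$ contribute to the sums in (3.2), and there are at most $t_*^{-2}$ of them. So g is feasible.

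Thus an observation is useful when it is close both to w and to another observation. On a regular grid, (5.1) becomes $\max\{n^{-\beta/(2\beta+d)},n^{-2\alpha/d}\}$, the rate of Wang et al. (2008) and Cai et al. (2009). The same formula applies when w lies in a gap in the data or near a point where they accumulate.

### 5.2 Heteroskedasticity in earnings

Singh, Ullah and Carter studied the earnings of 205 Canadians, and their estimated variance was convex in age. Recorded ages are discrete and repeated, so they have no density.

The convex functions with values in $[v_-,v_+]$ form an admissible class $\mathcal V$. Since d = 1, (3.1) holds for every α. Given the bounds in Section 2, the interval (2.3) for the variance at any age is valid for the ages actually observed. Its length is minimax up to a constant factor.

The same is true for $T(V)=V(w_1)-V(w_2)$. Rejecting when that interval excludes zero gives a finite-sample test, of level δ, that the variances at two ages are equal.
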